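# When Does SGD Follow Its SDE? A Lindeberg–Feller Theorem at Finite Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is routinely modeled by an Itô stochastic differential equation (SDE) with the same drift and noise covariance. Li, Malladi and Arora (2021) observed that this model is often accurate at finite learning rate (LR), where its usual justification does not apply. This paper determines when that happens for a broad class of models and arbitrary data. Its contributions are:

(a) An embedding of SGD, for any loss and any LR, into a continuous Itô process whose coefficients can be compared with those of the SDE.

(b) Necessary and sufficient conditions on the data for SGD to follow its SDE pathwise at a fixed LR. They cover nonconvex losses on the learning time scale, and losses that are strongly convex in the prediction over any number of epochs. For convex losses and nearly orthogonal examples, the SDE is valid exactly when the effective degrees of freedom are a vanishing fraction of the sample size.

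(c) Dimension-free error bounds, including an optimal rate for Lipschitz losses and a rate for the SVAG simulation that holds for all data.

## 1 Introduction

Much of the theory of SGD studies a surrogate, the SDE that matches its first two moments. The standard justification (Li, Tai and E, 2019) sends the LR to zero while the model and the time horizon stay fixed. In practice the model is large, training lasts many epochs, and the LR is large. At a constant fraction of the largest stable LR, drawing one example changes its own prediction by a constant amount, so the steps are not small.

Li, Malladi and Arora (2021), henceforth LMA, split the error of the SDE into a discretization error and a gap caused by non-Gaussian noise. They gave a necessary condition for the first to be small. Their experiments suggest that the second is harmless on vision tasks, although they also gave a Poisson example in which it is not. They left open what separates these cases.

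We answer this question for models that access their parameters through linear features. In the simplest case an example $z$ has loss $\phi_z(\langle a_z,x\rangle)$ with $|a_z|\le1$. Let $H=\mathbb E\,aa^\top$ and let $a,a'$ be independent feature vectors. The answer is governed by
$$
\Lambda=\int_0^\infty \mathbb E\,\big|\langle a,e^{-tH}a'\rangle\big|^3\,dt .
$$
The contributions are as follows.

1. **An embedding theorem** (Section 4). After adding a Gaussian vector to each iterate, SGD is exactly a continuous Itô process observed at discrete times. Its diffusion matrix differs from that of the SDE by an amount controlled by inner products between pairs of per-example gradients. No assumption on the loss is needed.

2. **A characterization at finite LR** (Theorem 5.1). The SDE is valid over all horizons for all strongly convex $\phi_z$ if and only if $\Lambda\to0$. It is valid on the learning time scale for all smooth $\phi_z$, convex or not, if and only if $\mathbb E|\langle a,a'\rangle|^3=o(\|H\|)$. The data need not be random or well conditioned, and the dimension may exceed the sample size.

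3. **Quantitative bounds** (Theorems 5.2–5.4). These cover every batch size and every level of LMA's SVAG algorithm. For Lipschitz losses on the learning time scale, the error decays logarithmically in the data statistic, and this rate is optimal.

## 2 Preliminaries and Overview

We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=\langle x,Px\rangle$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $C,c_0$ denote positive absolute constants.

An example $z$ is drawn from a distribution with finite support, such as a training set, and has loss $\mathcal L_z:\mathbb R^d\to\mathbb R$. Put
$$
\mathcal L=\mathbb E\mathcal L_z,\qquad \xi_z=\nabla\mathcal L_z-\nabla\mathcal L,\qquad \Sigma=\mathbb E\,\xi_z\xi_z^\top .
$$
For LR $\eta$ and batch size $B$, let $\varepsilon=\eta/B$. The SDE is
$$
dX_t=-\nabla\mathcal L(X_t)\,dt+(\varepsilon\Sigma(X_t))^{1/2}dW_t,\qquad X_0=x_0. \tag{1}
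$$
We treat SGD and SVAG together. For an integer $l\ge1$ and $h=\eta/l$, SVAG is
$$
x_{k+1}=x_k-h\nabla\mathcal L(x_k)-\sum_{j=1}^{2B}c_j\,\xi_{z_{k,j}}(x_k),\qquad c_j=\frac{\varepsilon}{2l}\big(1\pm\sqrt{2l-1}\big). \tag{2}
$$
The examples are i.i.d., and each sign is used $B$ times. The case $l=1$ is SGD. We only use that $\sum_jc_j^2=\varepsilon h$ and $c_j^2\le\varepsilon^2/l$.

**Definition 2.1 (Admissible problem).** A problem is *admissible* if $\mathcal L_z(x)=\phi_z(A_zx)$, where:

- $A_z\in\mathbb R^{m\times d}$ and $\|A_z\|_F\le1$;
- $\nabla\phi_z$ is 1-Lipschitz;
- $\sup_k\mathbb E|\nabla\phi_z(A_zx_k)|^4\le1$, with $z$ independent of $x_k$.

The last condition is automatic when each $\phi_z$ is 1-Lipschitz. Different examples may share their features and differ in $\phi_z$, as with noisy labels. When $m=1$ we write $A_z=a_z^\top$.

In these units a single-example step is stable up to LR $2$. By *finite LR* we mean that $\varepsilon\in(0,1/4]$ is fixed.

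Let $H=\mathbb EA_z^\top A_z$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, so that $\operatorname{Tr}H\le1$. Restricting to the range of $H$, we may assume $H\succ0$. We call $1/\lambda_1$ the *learning time scale*.

**Measuring closeness.** The quantity $|x-y|_H$ is the root-mean-square difference between the predictions $A_zx$ and $A_zy$. We also use
$$
\operatorname{dist}(x,y)^2=\mathbb E_z|\nabla\phi_z(A_zx)-\nabla\phi_z(A_zy)|^2\le|x-y|_H^2 .
$$
For logistic loss, this is the mean squared difference of predicted probabilities. If every $\phi_z$ is $\alpha$-strongly convex, then $\operatorname{dist}(x,y)\ge\alpha|x-y|_H$. For a coupling of (1) and (2), define
$$
\operatorname{Err}=\sup_{T>0}\ \frac1T\int_0^T\mathbb E\operatorname{dist}\big(x_{\lfloor t/h\rfloor},X_t\big)^2\,dt .
$$

### 2.1 The Role of Non-Gaussian Noise

**Definition 2.2 (Influence statistics).** For independent $z,z'$ let $K_t=\|A_ze^{-tH}A_{z'}^\top\|_F$. Define
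$$
\Lambda(T)=\int_0^T\mathbb EK_t^3\,dt,\qquad \Lambda=\Lambda(\infty),\qquad \Lambda_0=\frac{\mathbb EK_0^3}{\lambda_1},\qquad \Lambda_+=\int_0^\infty\mathbb E[K_0K_t^2]\,dt .
$$
All of these lie in $[0,1]$, because
$$
K_t\le1,\qquad \mathbb EK_0^2=\operatorname{Tr}H^2\le\lambda_1,\qquad \int_0^\infty\mathbb EK_t^2\,dt=\tfrac12\operatorname{Tr}H . \tag{3}
$$

**Large steps can have small influence.** In least squares, $K_t$ measures how much an update on $z'$ changes the prediction on $z$ after time $t$. The variance of a prediction is a sum of squared influences. The statistic $\Lambda$ is the corresponding sum of cubes, as in Lyapunov's central limit theorem. It is small when a typical prediction is moved by many other examples, each a little.

**The noise remains important.** In the least-squares problem of Appendix C.1, gradient flow stays at $0$, whereas $\liminf_k\mathbb E|x_k|_H^2\ge\eta\operatorname{Tr}H/32$. For unit-norm features and fixed $\eta$, an error of $o(1)$ is therefore negligible compared with the effect being modeled.

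## 3 Related Work

**Small learning rates.** Li, Tai and E (2019) proved weak approximation as $\eta\to0$, and LMA adapted that proof to SVAG as $l\to\infty$. The constants depend on the model and the horizon. Feng et al. (2020) obtained time-uniform small-LR expansions under strong convexity. Keslin and Wu (2026) couple contractive constant-LR SGD to a Gaussian process. In our characterization the LR does not shrink.

**High-dimensional limits.** Ben Arous, Gheissari and Jagannath (2022) derived limits of summary statistics at the critical LR. Paquette et al. (2022) showed that an SDE reproduces quadratic statistics of SGD in least squares. Collins-Woodfin et al. (2024) treated nonlinear models with streaming Gaussian data.

The closest work is Fan and Wang (2026). For isotropic random data with sample size proportional to dimension, they find that multi-pass SGD and its SDE have different limits in general, driven by Poisson and Gaussian noise respectively. To our knowledge, no earlier result gives a necessary and sufficient condition for arbitrary data, or couples the whole prediction vector at finite LR.

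**The shape of the noise.** Wu et al. (2020) and LMA found experimentally that Gaussian noise can replace SGD noise. Wu et al. support this with a risk bound for linear regression, where the expected loss depends on only two moments.

**Techniques.** The Wasserstein central limit theorems of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) become effective when the number of summands is much larger than $d$. With isotropic features and finite LR, SGD relaxes within $O(d)$ steps, so they do not reach our regime. We borrow Gaussian smoothing from the first paper and the comparison of quadratic variations from the second. Our diffusion matrix is analogous to a Stein kernel (Ledoux, Nourdin and Peccati, 2015). The way we recover examples from the diffusion is an intertwining in the sense of Rogers and Pitman (1981). The Lipschitz square root of $\Sigma$ that we use appears in Gess, Kassing and Konarovskyi (2024).

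## 4 Embedding SGD in an Itô Process

In this section the losses are arbitrary. Only the gradient vectors at the iterates are used.

### 4.1 The Construction

We keep a *buffer* $r\sim\mathcal N(0,\rho^2I)$ that is independent of all examples drawn so far. To produce the next noise term $v=-c_j\xi_z(x_k)$, we take two steps.

1. Run a diffusion from $r$ whose endpoint has the law of $r+v$, with $r$ and $v$ independent.
2. Given the endpoint, draw a decomposition $r'+v$ from its conditional law. Give $v$ to the algorithm and keep $r'$ as the new buffer.

The new example has the correct law, and $r'$ is again an independent Gaussian. So the same buffer serves every step and never grows. It absorbs the jumps, which makes the sum of iterate and buffer continuous.

### 4.2 The Embedded Process Nearly Solves the SDE

Fix $b,\theta>0$, and put
$$
\rho^2=\frac{b^2\varepsilon^2}{l\theta},\qquad \omega=\frac{e^\theta-1}{b^2}.
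$$
For each $x$, choose a set $G(x)$ of examples on which $|\xi_z(x)|\le b$. Take $G(x)$ empty if $\operatorname{Tr}\Sigma(x)>b^2$. Let $\zeta=\xi_z\mathbf 1_{z\in G}$ be the truncated noise, and $\zeta'$ an independent copy. Below, $\mathbb E_k$ conditions on $x_0,\dots,x_k$, and $\xi,\zeta,\Sigma,G$ are evaluated at $x_k$.

**Theorem 4.1 (Embedding).** There is a filtered probability space carrying the iterates (2), with $x_k$ known at time $kh$, and a continuous adapted process $Y$, with the following properties. For $t=kh+s$ and $0\le s<h$,
$$
dY_t=\big(-\nabla\mathcal L(x_k)+V_t\big)dt+dN_t,\qquad d\langle N\rangle_t=\varepsilon\Gamma_t\,dt,\qquad \Gamma_t=\Sigma(x_k)+\Xi_t+\Xi'_t,
$$
where $N$ is a continuous martingale. Moreover:

(i) $Y_{kh}-x_k\sim\mathcal N(0,\rho^2I)$ is independent of $x_0,\dots,x_k$. Given these iterates, $Y_t-x_k$ has mean $-s\nabla\mathcal L(x_k)$ and covariance $\rho^2I+s\varepsilon\Sigma$.

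(ii) $\mathbb E_k\|\Xi'_t\|_1\le\operatorname{Tr}\Sigma\,\big(\omega\,\mathbb E|\langle\zeta,\zeta'\rangle|\big)^{1/2}+2\,\mathbb E\big[(|\xi|^2+\operatorname{Tr}\Sigma)\mathbf 1_{z\notin G}\big]$.

(iii) Either of the following can be arranged.

- **(A)** $V=0$, and for every inner product $[\cdot,\cdot]$ on symmetric matrices,
$$
\mathbb E_k\sqrt{[\Xi_t,\Xi_t]}\le\Big(\omega\,\mathbb E\,\big|\langle\zeta,\zeta'\rangle\,[\zeta\zeta^\top,\zeta'\zeta'^\top]\big|\Big)^{1/2}.
$$
- **(B)** $\Xi=0$, and for one prescribed matrix $H\succ0$,
$$
\mathbb E_k|V_t|_{H^{-1}}^2\le\frac{l\,e^{3\theta}}{b^4}\int_0^\infty\mathbb E|\langle\zeta,e^{-t'H}\zeta'\rangle|^3\,dt' .
$$

### 4.3 Proof Overview

The law of $r+\sqrt s\,v$ solves a Fokker–Planck equation with no drift. Its diffusion matrix is the noise covariance with each example reweighted by a likelihood ratio that depends on the buffer.

When the buffer is small, individual weights fluctuate strongly. However, the weights of two examples are nearly uncorrelated if their gradients are nearly orthogonal. The fluctuations then average out in the covariance, which gives (A).

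For (B), we convert the remaining fluctuation into a drift by solving a Poisson equation for an Ornstein–Uhlenbeck process. The full proof is in Appendix A.

## 5 Understanding the Validity of the SDE at Finite LR

### 5.1 The Characterization

Take $m=B=l=1$ and fix $\eta\in(0,1/4]$. Consider any sequence of feature distributions, in any dimensions, and a class of admissible problems with these features.

- The SDE is *valid on the learning time scale* if there are couplings such that $\max_{k\eta\le t_0/\lambda_1}\mathbb E|x_k-X_{k\eta}|_H^2\to0$ for every fixed $t_0$, uniformly over the class.
- The SDE is *valid at all times* if there are couplings such that $\operatorname{Err}\to0$, uniformly over the class.

For features uniform on $a_1,\dots,a_n$, define the coherence and the degrees of freedom by
$$
\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|,\qquad \mathrm{df}=\sum_i\frac{n\lambda_i}{1+n\lambda_i}.
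$$

**Theorem 5.1 (Lindeberg–Feller theorem for SGD).**

(a) The SDE is valid on the learning time scale for all admissible problems if and only if $\Lambda_0\to0$.

(b) Fix $\alpha\in(0,1]$. The SDE is valid at all times for all admissible problems with $\alpha$-strongly convex $\phi_z$ if and only if $\Lambda\to0$.

(c) Suppose $\mu\to0$. The SDE is valid at all times for all admissible problems with convex $\phi_z$ if and only if $\mathrm{df}/n\to0$.

Strong convexity in (b) concerns the prediction only. The objective $\mathcal L$ may be arbitrarily ill conditioned. Appendix C.3 derives the theorem from Theorems 5.2 and 5.3.

### 5.2 Success of the SDE Approximation

We return to general $m,B,l$. For free parameters $\theta>0$ and $\tau\ge1$, define
$$
\mathcal E(s)=\underbrace{h\lambda_1(\varepsilon+h\lambda_1)}_{\text{discretization}}+\underbrace{\varepsilon\Big[\frac{\tau^2\varepsilon}{l\theta}+\tau^2\sqrt{(e^\theta-1)\big(s+\sqrt{\lambda_1}\big)}+\frac1{\tau^2}\Big]}_{\text{non-Gaussian noise}} .
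$$

**Theorem 5.2.** Consider an admissible problem with $\varepsilon\le1/4$. Each statement below holds for some coupling of (1) and (2).

(a) For all $k$, $\ \mathbb E|x_k-X_{kh}|_H^2\le Ce^{4\lambda_1kh}\,\mathcal E(\Lambda_0)$.

(b) If the $\phi_z$ are convex, then $\operatorname{Err}\le C\,\mathcal E(\Lambda_+)$.

(c) If the $\phi_z$ are $\alpha$-strongly convex, then $\operatorname{Err}\le C\,\mathcal E(0)+C\alpha^{-1}l\tau^2e^{3\theta}\big(\Lambda+\sqrt{\lambda_1}\big)$.

If the $\phi_z$ are 1-Lipschitz, one may take $\tau=1$ and delete the term $1/\tau^2$.

**Remark (Test predictions).** The proof of (a) needs only that $H\succeq\mathbb EA_z^\top A_z$ and that $\operatorname{Tr}H$ is bounded by a constant. It therefore also holds with $H+H_{\rm test}$ in place of $H$, where $H_{\rm test}$ is the second-moment matrix of normalized test features. It then controls test predictions too.

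### 5.3 Failure of the SDE Approximation

Let $m=B=l=1$ and $\eta\le1/4$. Write $\mathcal W$ for the 2-Wasserstein distance between laws under $|\cdot|_H$.

**Theorem 5.3.** For every feature distribution, there are two admissible least-squares problems that have the same SDE and whose SGD iterates $x_k,\tilde x_k$ satisfy
$$
\mathcal W(x_k,X_t)+\mathcal W(\tilde x_k,X_t)\ge c_0\,\eta^3\Lambda(k\eta)^2\qquad\text{for all }k,t .
$$

The proof detects the failure through the fourth moment of the predictions. So the weak approximation considered by LMA fails as well.

For Lipschitz losses, take $\theta=\frac18\log(1/\Lambda_0)$ in Theorem 5.2(a), and use $\lambda_1^2\le\Lambda_0$ from Lemma C.1. As $\Lambda_0\to0$ at fixed $\eta$, the error on the learning time scale is $O(\eta^2/\log(1/\Lambda_0))$. This rate cannot be improved.

**Theorem 5.4.** For every large integer $N$, there is an admissible problem with 1-Lipschitz losses and $1/N\le\Lambda_0\le2/N$ such that every coupling satisfies
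$$
\max_{k\eta\le1/\lambda_1}\mathbb E|x_k-X_{k\eta}|_H^2\ge c_0\,\eta^2/\log N .
$$

## 6 Examples

**Logistic regression over many epochs.** Suppose $\mu\to0$. If $H$ is comparable to $I/d$, Theorem 5.1(c) gives the threshold $n/d\to\infty$. The proportional regime of Fan and Wang (2026) is thus the boundary of validity.

Overparameterization is not itself an obstacle. Since $\mathrm{df}\le j+n\sum_{i>j}\lambda_i$ for every $j$, it suffices that all but $o(1)$ of the trace lie in $o(n)$ directions, even when $d\gg n$.

**Neural networks.** Consider inputs $u\in\mathbb R^D$ with $|u|^2\le D$, a first layer $W$ with $m_1$ units, and $m_2$ further parameters $w$. Set
$$
x=\sqrt{m_1D+m_2}\,(W,w),\qquad A_zx=(Wu,w).
$$
Then $\|A_z\|_F\le1$. If the loss has bounded first and second derivatives in $(Wu,w)$, the problem is admissible after rescaling. For fixed $m_1,m_2$, Theorem 5.2(a) covers training all layers with a common LR of order $1/D$. This is the critical scaling of the high-dimensional literature, here with arbitrary inputs.

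**The linear scaling rule.** At fixed $\varepsilon$, the batch size enters Theorem 5.2 only through $h\lambda_1=B\varepsilon\lambda_1/l$. Under the data conditions above, all batch sizes $B=o(1/\lambda_1)$ therefore follow the same SDE.

**SVAG.** For Lipschitz losses, the choice $\theta=(\varepsilon/l)^{2/3}$ gives
$$
\mathcal E(s)\le h\lambda_1(\varepsilon+h\lambda_1)+C\varepsilon(\varepsilon/l)^{1/3}\qquad\text{for all }s\le1 .
$$
So SVAG converges pathwise at a rate that does not depend on the dimension or the data. For convex losses, the rate does not depend on the horizon either.

## 7 Conclusion

In the models studied here, the SDE is valid at finite LR exactly when individual examples have small influence on a typical prediction. This can be checked from the Gram matrix of the data.

Several limitations remain. For nonconvex losses we cover only the learning time scale. The all-time results concern time-averaged errors on the training distribution. For merely convex losses on coherent data, there is a gap between the necessary condition $\Lambda\to0$ and the sufficient condition $\Lambda_++\lambda_1\to0$. Theorem 4.1 applies to general networks with per-example losses, including ReLU networks, but turning it into closeness of trajectories requires a stability estimate for their SDE.

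## Appendix A. Omitted Proofs in Section 4

We use the following result.

**Superposition principle** (Trevisan, 2016, Theorem 2.5). Let $(p_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^d$. Suppose that
$$
\frac d{ds}\int f\,dp_s=\int\Big(\langle\mathsf b_s,\nabla f\rangle+\tfrac12\operatorname{Tr}(\mathsf a_s\nabla^2f)\Big)dp_s\qquad\text{for all }f\in C_c^\infty,
$$
where $\mathsf a\succeq0$ and $\mathsf b$ are Borel and integrable against $dp_s\,ds$. Then the martingale problem with drift $\mathsf b$ and diffusion matrix $\mathsf a$ has a continuous solution with marginals $p_s$.

### A.1 One Noise Term

Fix $x$ and a coefficient $c=c_j\ne0$, and let $v=-c\,\xi_z(x)$. Note that $c^2b^2/\rho^2\le\theta$. Let $\gamma$ be the density of $r\sim\mathcal N(0,\rho^2I)$. Define the following functions of $y\in\mathbb R^d$:
$$
\ell_v(y)=\frac{\gamma(y-v)}{\gamma(y)},\qquad Z=\mathbb E_z\,\ell_{\sqrt s\,v},\qquad w_z=\int_0^1\ell_{\nu\sqrt s\,v}\,d\nu,\qquad M=\mathbb E_z[\xi\xi^\top w_z].
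$$
The law $p_s$ of $r+\sqrt s\,v$ has density $Z\gamma$. Since $v$ is centered and independent of $r$,
$$
\frac d{ds}\mathbb Ef(r+\sqrt s\,v)=\frac{\mathbb E\langle v,\nabla f(r+\sqrt s\,v)-\nabla f(r)\rangle}{2\sqrt s}=\frac{c^2}2\int\operatorname{Tr}(M\nabla^2f)\,\gamma . \tag{4}
$$
Write $M-Z\Sigma=F+F'$, where
$$
F=\mathbb E_z[\zeta\zeta^\top(w_z-1)],\qquad F'=\mathbb E_z[\xi\xi^\top(w_z-1)\mathbf 1_{z\notin G}]+(1-Z)\Sigma .
$$

**Version (A).** By (4) and the superposition principle, there is a process $(R_s)_{s\in[0,1]}$ with marginals $p_s$, no drift, and diffusion matrix $c^2M/Z$. This matrix is integrable because $\int\operatorname{Tr}M\,\gamma=\operatorname{Tr}\Sigma$. Set $\Xi=F/Z$ and $\Xi'=F'/Z$, evaluated at $R_s$.

For any norm, $\mathbb E\|\Xi\|=\int\|F\|\gamma$, and likewise for $\Xi'$. Gaussian integration gives
$$
\int\ell_v\,\gamma=1,\qquad\int(\ell_v-1)(\ell_{v'}-1)\,\gamma=e^{\langle v,v'\rangle/\rho^2}-1 .
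$$
Also $|e^u-1|\le|u|(e^\theta-1)/\theta$ for $|u|\le\theta$. Hence, for $z,z'\in G$,
$$
\Big|\int(w_z-1)(w_{z'}-1)\,\gamma\Big|\le\omega\,|\langle\xi_z,\xi_{z'}\rangle| . \tag{5}
$$
Expanding $\int[F,F]\gamma$ as an expectation over $z,z'$, and applying (5) and Jensen's inequality, gives the bound in (A).

Inequality (5) also holds with $\ell_{\sqrt s\,v}$ in place of $w_z$. Splitting $Z-1$ according to whether $z\in G$ gives
$$
\int|Z-1|\,\gamma\le\big(\omega\,\mathbb E|\langle\zeta,\zeta'\rangle|\big)^{1/2}+2\,\mathbb P(z\notin G).
$$
Together with $\int|w_z-1|\gamma\le2$, this proves the bound in (ii).

**Version (B).** The matrix
$$
M-F=\mathbb E_z\big[\xi\xi^\top(\mathbf 1_{z\in G}+w_z\mathbf 1_{z\notin G})\big]
$$
is positive semidefinite. We use the diffusion matrix $c^2(M-F)/Z=c^2(\Sigma+\Xi')$ and represent the contribution of $F$ to (4) as a drift.

If $G$ is empty, then $F=0$ and no drift is needed. Otherwise $\operatorname{Tr}\Sigma\le b^2$, and Jensen's inequality gives
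$$
Z\ge\exp\big(-c^2\operatorname{Tr}\Sigma/(2\rho^2)\big)\ge e^{-\theta/2}.
$$

Expand $\ell_{uv}=\sum_{p\ge0}u^pQ_p(v)$ in Hermite polynomials of $y$. They satisfy
$$
\int Q_p(v)\,Q_{p'}(v')\,\gamma=\mathbf 1_{p=p'}\frac{\langle v,v'\rangle^p}{p!\,\rho^{2p}} .
$$
Since $\int\langle v,\nabla^2f\,v\rangle\,\ell_{uv}\,\gamma=\partial_u^2\int f\ell_{uv}\,\gamma$, we obtain
$$
\frac{c^2}2\int\operatorname{Tr}(F\nabla^2f)\,\gamma=\int fq\,\gamma,\qquad q=\sum_{p\ge3}\frac p2\,s^{p/2-1}\,\mathbb E\,Q_p(-c\zeta).
$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\rho^2\operatorname{Tr}(H\nabla^2)-\langle Hy,\nabla\rangle$. It is reversible for $\gamma$, has a spectral gap, and satisfies $P_tQ_p(v)=Q_p(e^{-tH}v)$. Put
$$
\psi=\int_0^\infty P_tq\,dt,\qquad J=\rho^2H\nabla\psi .
$$
Integration by parts gives $\int fq\,\gamma=\int\langle\nabla f,J\rangle\gamma$. Thus $J/Z$ is the required drift. Furthermore,
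$$
\int|J|_{H^{-1}}^2\gamma=\rho^2\int q\psi\,\gamma=\rho^2\sum_{p\ge3}\frac{p^2s^{p-2}}{4\,p!}\int_0^\infty\mathbb E\Big(\frac{c^2\langle\zeta,e^{-tH}\zeta'\rangle}{\rho^2}\Big)^p dt\le\frac{e^\theta c^6}{\rho^4}\,I_3,
$$
where $I_3=\int_0^\infty\mathbb E|\langle\zeta,e^{-tH}\zeta'\rangle|^3dt$. The last step uses $p^2/(4\,p!)\le1/(p-3)!$ and the fact that the expression in parentheses has modulus at most $\theta$. The superposition principle again yields a process $R$ with marginals $p_s$.

**Time change.** In both versions, run $R$ over a time interval of length $c^2/\varepsilon$. Its diffusion matrix becomes $\varepsilon\Gamma$. In version (B) its drift becomes $V=\varepsilon J/(c^2Z)$, and
$$
\mathbb E|V|_{H^{-1}}^2=\frac{\varepsilon^2}{c^4}\int\frac{|J|_{H^{-1}}^2}{Z}\,\gamma\le\frac{e^{3\theta/2}\varepsilon^2c^2}{\rho^4}I_3\le\frac{l\theta^2e^{3\theta/2}}{b^4}I_3\le\frac{l\,e^{3\theta}}{b^4}I_3 .
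$$

### A.2 Proof of Theorem 4.1

Discard the zero coefficients $c_j$. Split $[kh,(k+1)h]$ into consecutive intervals of lengths $c_j^2/\varepsilon$; these lengths sum to $h$. Start with an independent Gaussian buffer. We maintain the following invariant: at the start of each interval, conditionally on all examples drawn so far, the buffer $r$ has density $\gamma$.

On interval $j$, take the process of Section A.1 for $x=x_k$ and $c=c_j$. Sample it from its conditional law given $R_0=r$, using fresh randomness. At the end of the interval, draw $z_{k,j}=z$ with probability proportional to
$$
\mathbb P(z)\,\gamma\big(R_1+c_j\xi_z(x_k)\big),
$$
and take $R_1+c_j\xi_{z_{k,j}}(x_k)$ as the new buffer. There are finitely many histories of examples at each stage, so no measurable selection is needed.

Given the earlier examples, $R_1$ has law $p_1$. By Bayes' rule, the new example and the new buffer are then independent, with laws $\mathbb P$ and $\gamma$. Thus the invariant is preserved and the examples are i.i.d.

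On interval $j$, with $s'\in[0,1]$ the rescaled time, define
$$
Y_t=x_k-(t-kh)\nabla\mathcal L(x_k)-\sum_{i<j}c_i\,\xi_{z_{k,i}}(x_k)+R_{s'} .
$$
The definition of the new buffer makes $Y$ continuous.

A solution of a martingale problem remains one after conditioning on its starting point, for almost every such point. Hence $Y$ has the stated decomposition in the filtration generated by the whole construction. Its martingale part has integrable quadratic variation.

Property (i) follows from the invariant and the marginals $p_{s'}$. Properties (ii) and (iii) were proved in Section A.1. ∎

## Appendix B. Proof of Theorem 5.2

### B.1 Noise Estimates

Fix $x$. Let $e_z=|\nabla\phi_z(A_zx)|$, $\bar e^2=\mathbb E_ze_z^2$ and $g=\nabla\mathcal L(x)$. By Cauchy–Schwarz, $\langle g,u\rangle\le\bar e\,|u|_H$ for every $u$. Hence $|g|\le\sqrt{\lambda_1}\,\bar e$. Also $\operatorname{Tr}\Sigma\le\bar e^2$.

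Apply Theorem 4.1 with $b=2\tau$. Take $G=\{z:e_z\le\tau\}$ if $\bar e\le\tau$, and $G=\emptyset$ otherwise. At $x=x_k$, admissibility gives
$$
\mathbb E\big[(|\xi|^2+\operatorname{Tr}\Sigma)\mathbf 1_{z\notin G}\big]\le5\,\mathbb E\max(e_z,\bar e)^4/\tau^2\le10/\tau^2 . \tag{6}
$$
For 1-Lipschitz losses and $\tau=1$, the left side is zero. This accounts for the last sentence of the theorem.

Suppose $\bar e\le\tau$; otherwise $\zeta=0$. Expanding $\xi_z=A_z^\top\nabla\phi_z-g$ gives
$$
|\langle\zeta,e^{-tH}\zeta'\rangle|\le\tau^2(K_t+\kappa_t),\qquad \kappa_t=\frac{|A_ze^{-tH}g|+|A_{z'}e^{-tH}g|+|e^{-tH}g|_H}{\tau}.
$$
Here $\kappa_t\le3\sqrt{\lambda_1}$ and $\int_0^\infty\mathbb E\kappa_t^2\,dt\le9|g|^2/(2\tau^2)\le9\lambda_1/2$. Combining this with (3) yields, for every $x$,
$$
\begin{aligned}
\mathbb E|\langle\zeta,\zeta'\rangle|&\le4\tau^2\sqrt{\lambda_1},\\
\mathbb E|\langle\zeta,\zeta'\rangle|^3&\le C\tau^6\lambda_1\big(\Lambda_0+\sqrt{\lambda_1}\big),\\
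\int_0^\infty\mathbb E\big[|\langle\zeta,\zeta'\rangle|\,\langle\zeta,e^{-tH}\zeta'\rangle^2\big]dt&\le C\tau^6\big(\Lambda_++\sqrt{\lambda_1}\big),\\
\int_0^\infty\mathbb E|\langle\zeta,e^{-tH}\zeta'\rangle|^3dt&\le C\tau^6\big(\Lambda+\sqrt{\lambda_1}\big).
\end{aligned}\tag{7}
$$

From now on write $\hat x_t=x_{\lfloor t/h\rfloor}$. Theorem 4.1(i) gives
$$
\mathbb E|Y_t-\hat x_t|_H^2\le\rho^2+\varepsilon h\lambda_1+h^2\lambda_1^2\le4\,\mathcal E(0). \tag{8}
$$
Theorem 4.1(ii), with (6) and the first line of (7), gives
$$
\varepsilon\,\mathbb E\|\Xi'_t\|_1\le C\,\mathcal E(0). \tag{9}
$$

### B.2 Coupling with the SDE

Let $S(x)$ be the matrix with columns $\sqrt{\mathbb P(z)}\,\xi_z(x)$, padded with zero columns so that it has at least $d$ columns. Then $SS^\top=\Sigma$, and
$$
\|S(x)-S(y)\|_F\le\operatorname{dist}(x,y),\qquad\langle u,\nabla\mathcal L(x)-\nabla\mathcal L(y)\rangle\le|u|_H\operatorname{dist}(x,y). \tag{10}
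$$
So the equation
$$
dX_t=-\nabla\mathcal L(X_t)\,dt+\sqrt\varepsilon\,S(X_t)\,dW_t \tag{11}
$$
has Lipschitz coefficients. It has the same generator as (1), so its unique solution has the law of (1).

Fix $P\succ0$. By polar decomposition,
$$
P^{1/2}S(\hat x_t)=\big(P^{1/2}\Sigma(\hat x_t)P^{1/2}\big)^{1/2}U_t,\qquad U_tU_t^\top=I .
$$
Define $\tilde S_t=P^{-1/2}(P^{1/2}\Gamma_tP^{1/2})^{1/2}U_t$, so that $\tilde S_t\tilde S_t^\top=\Gamma_t$. By the representation theorem for continuous martingales (Ikeda and Watanabe, 1989, Section II.7), an extension of the space carries a Brownian motion $W$ with $dN=\sqrt\varepsilon\,\tilde S\,dW$. We drive (11) with this $W$.

The Powers–Størmer inequality states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1$ for $A,A'\succeq0$. Together with (10), it gives, for every $y$,
$$
\|P^{1/2}(\tilde S_t-S(y))\|_F^2\le2\big\|P^{1/2}(\Xi_t+\Xi'_t)P^{1/2}\big\|_1+2\|P\|\operatorname{dist}(\hat x_t,y)^2 . \tag{12}
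$$

### B.3 Proof of Part (a)

Use version (A) with the Frobenius inner product, and take $P=H$. Hölder's inequality for Schatten norms gives
$$
\|H^{1/2}\Xi H^{1/2}\|_1\le\|H\|_F\|\Xi\|_F\le\sqrt{\lambda_1}\,\|\Xi\|_F .
$$
Thus the second line of (7), together with (9), implies
$$
\varepsilon\,\mathbb E\big\|H^{1/2}(\Xi_t+\Xi'_t)H^{1/2}\big\|_1\le C\lambda_1\mathcal E(\Lambda_0).
$$

Let $\Delta(t)=\mathbb E|Y_t-X_t|_H^2$. Note that $|Hu|_H\le\lambda_1|u|_H$. By Itô's formula, (10) and (12), for almost every $t$,
$$
\Delta'(t)\le2\lambda_1\mathbb E\big[|Y_t-X_t|_H\,|\hat x_t-X_t|_H\big]+2\varepsilon\lambda_1\mathbb E|\hat x_t-X_t|_H^2+C\lambda_1\mathcal E(\Lambda_0).
$$
By (8), $\mathbb E|\hat x_t-X_t|_H^2\le2\Delta(t)+8\mathcal E(0)$. Since $\varepsilon\le1/4$, it follows that
$$
\Delta'\le4\lambda_1\Delta+C\lambda_1\mathcal E(\Lambda_0).
$$
Also $\Delta(0)\le4\mathcal E(0)$. Grönwall's inequality and one more use of (8) complete the proof. ∎

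### B.4 Proof of Parts (b) and (c)

Take $P=I$.

For (b), use version (A). In an eigenbasis of $H$, choose the inner product
$$
[A,A']=\sum_{i,j}\frac{A_{ij}A'_{ij}}{\lambda_i+\lambda_j},\qquad\text{so that}\qquad[\zeta\zeta^\top,\zeta'\zeta'^\top]=\int_0^\infty\langle\zeta,e^{-tH}\zeta'\rangle^2dt .
$$
Write $\|\Xi\|_1=\operatorname{Tr}(\Xi O)$ with $O$ symmetric and orthogonal. By Cauchy–Schwarz,
$$
\|\Xi\|_1^2\le[\Xi,\Xi]\sum_{i,j}(\lambda_i+\lambda_j)O_{ij}^2=2\operatorname{Tr}H\,[\Xi,\Xi].
$$
The third line of (7) now gives $\varepsilon\,\mathbb E\|\Xi_t\|_1\le C\mathcal E(\Lambda_+)$.

For (c), use version (B). The last line of (7) gives $\mathbb E|V_t|_{H^{-1}}^2\le Cl\tau^2e^{3\theta}(\Lambda+\sqrt{\lambda_1})$.

In either case, let $\mathcal E_*$ be the bound claimed in the theorem, without its absolute constants. Let
$$
D(x,y)=\mathcal L(x)-\mathcal L(y)-\langle\nabla\mathcal L(y),x-y\rangle .
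$$
Convexity and smoothness of each $\phi_z$ give
$$
\operatorname{dist}(x,y)^2\le2D(x,y)\le|x-y|_H^2 . \tag{13}
$$
In case (c) we also have $2D(x,y)\ge\alpha|x-y|_H^2$. Direct expansion gives the three-point identity
$$
\langle y-x',\nabla\mathcal L(x)-\nabla\mathcal L(x')\rangle=D(y,x')+D(x',x)-D(y,x). \tag{14}
$$

Let $X'$ solve (11) from $Y_0=x_0+r_0$, where $r_0$ is the initial buffer. By Itô's formula and (14),
$$
\begin{aligned}
\frac d{dt}\mathbb E|Y-X'|^2=\mathbb E\big[&-2D(Y,X')-2D(X',\hat x)+2D(Y,\hat x)\\
&+2\langle Y-X',V\rangle+\varepsilon\|\tilde S-S(X')\|_F^2\big].
\end{aligned}
$$
In case (b), $V=0$ and $D(Y,X')\ge0$. In case (c),
$$
2\langle Y-X',V\rangle\le2D(Y,X')+\alpha^{-1}|V|_{H^{-1}}^2 .
$$
Using (8), (9), (12) and (13), we obtain in both cases
$$
\frac d{dt}\mathbb E|Y_t-X'_t|^2\le-(1-2\varepsilon)\,\mathbb E\operatorname{dist}(\hat x_t,X'_t)^2+C\mathcal E_* .
$$

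To remove the perturbation of the initial point, apply (14) with $y=X+r_0$, $x=X$ and $x'=X'$. With (10) and (13), this gives
$$
\frac d{dt}\mathbb E|X_t+r_0-X'_t|^2\le-(1-\varepsilon)\,\mathbb E\operatorname{dist}(X_t,X'_t)^2+\rho^2 .
$$
Both differentiated quantities are nonnegative and vanish at $t=0$. Integrate both inequalities over $[0,T]$ and use the triangle inequality for $\operatorname{dist}$. This yields $\operatorname{Err}\le C\mathcal E_*$. ∎

## Appendix C. Lower Bounds and the Characterization

### C.1 Proof of Theorem 5.3

Take $x_0=0$ and the loss $\frac12(\langle a,x\rangle-y)^2$, with the label $y$ independent of $a$. The two problems differ in their labels.

- In the first, $y=\pm1/4$ with equal probability.
- In the second, $y=\pm1/2$ with probability $1/8$ each, and $y=0$ otherwise.

Both laws are symmetric with variance $1/16$. So the two problems have the same $\nabla\mathcal L$ and $\Sigma$, and hence the same SDE. The fourth moments of the labels differ by $3/256$.

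Let $(a_j,y_j)$ be the example at step $j$, and let $a$ be an independent feature vector. Set $p_{k-1}=a$ and $p_{j-1}=(I-\eta a_ja_j^\top)p_j$. Unrolling SGD gives
$$
u:=\langle a,x_k\rangle=\sum_{j<k}\beta_jy_j,\qquad\beta_j=\eta\langle p_j,a_j\rangle .
$$
The coefficients $\beta_j$ are independent of the labels. Since $|p_{j-1}|^2\le|p_j|^2-\eta\langle p_j,a_j\rangle^2$, we have $\sum_j\beta_j^2\le\eta$ surely.

Given the features and the values $|y_j|$, the variable $u$ is therefore a Rademacher sum with variance at most $1/16$. Hence $\mathbb Eu^4\le3/256$ and $\mathbb Eu^6\le C$. The same holds for $\tilde u=\langle a,\tilde x_k\rangle$. In particular $\|u-y\|_{L^4}\le1$ in both problems, so both are admissible.

By symmetry of the labels,
$$
\mathbb Eu^4=3(\mathbb Ey^2)^2\,\mathbb E\Big(\sum_j\beta_j^2\Big)^2+\big(\mathbb Ey^4-3(\mathbb Ey^2)^2\big)\sum_j\mathbb E\beta_j^4 .
$$
Also $\mathbb E[p_j\mid a,a_j]=(I-\eta H)^{k-1-j}a$. Jensen's inequality gives
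$$
\mathbb E\tilde u^4-\mathbb Eu^4=\frac3{256}\sum_{j<k}\mathbb E\beta_j^4\ge\frac{3\eta^4}{256}\sum_{j<k}\mathbb E\langle a,(I-\eta H)^ja'\rangle^4 . \tag{15}
$$
The same argument with second moments gives $\liminf_k\mathbb Eu^2\ge\eta\operatorname{Tr}H/32$, as stated in Section 2.1.

Let $P\succeq0$ be diagonal in an eigenbasis of $H$. Then
$$
\mathbb E\langle a,Pa'\rangle^4=\big\langle\mathbb Ea^{\otimes4},\,P^{\otimes4}\,\mathbb Ea^{\otimes4}\big\rangle,
$$
which is nondecreasing in each entry of $P$. Moreover $(I-\eta H)^j\succeq e^{-tH}$ for $t\ge2\eta j$. So the last sum in (15) is at least
$$
\frac1{2\eta}\int_0^{2\eta k}\mathbb EK_t^4\,dt\ge\frac{\Lambda(k\eta)^2}{\eta},
$$
where we used Cauchy–Schwarz and (3).

On the other hand, take any coupling of $x_k$ and $\tilde x_k$, with $a$ independent of both. The sixth-moment bounds give
$$
|\mathbb E\tilde u^4-\mathbb Eu^4|\le C\big(\mathbb E(u-\tilde u)^2\big)^{1/2}=C\big(\mathbb E|x_k-\tilde x_k|_H^2\big)^{1/2}.
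$$
Therefore $\mathcal W(x_k,\tilde x_k)\ge c_0\eta^3\Lambda(k\eta)^2$. The triangle inequality completes the proof. ∎

### C.2 Proof of Theorem 5.4

Let $d\ge N^2$ be a power of $4$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ (Cameron and Seidel, 1973). Let $a$ be uniform on the union of $N$ of these bases, so that $n=Nd$. Then
$$
H=I/d,\qquad \Lambda_0=\frac1N+\frac{N-1}{N\sqrt d}\in\Big[\frac1N,\frac2N\Big].
$$

Take $x_0=0$ and $\phi_z(u)=\pm u$ with an independent uniform sign. Let $k=\lfloor d/(10\log N)\rfloor$, so that $k\eta\le1/\lambda_1$. For large $N$, the iterate $x_k$ takes at most
$$
\binom{2n+k}k\le(3en/k)^k\le e^d
$$
values. The SDE satisfies $X_{k\eta}\sim\mathcal N(0,\eta^2kI/d)$.

By the Gaussian rate–distortion bound (Cover and Thomas, 2006, Chapter 10), approximating $\mathcal N(0,\sigma^2I_d)$ by a variable with at most $e^d$ values incurs mean squared error at least $e^{-2}d\sigma^2$. Hence
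$$
\mathbb E|x_k-X_{k\eta}|_H^2\ge e^{-2}\eta^2k/d\ge c_0\eta^2/\log N .\qquad∎
$$

### C.3 Proof of Theorem 5.1

**Lemma C.1.** Let $m=1$. Then
$$
\lambda_1^2\le\Lambda_0,\qquad \Lambda(1/\lambda_1)\ge\Lambda_0^{4/3}/16 .
$$
If the features are uniform on $n$ points, then also
$$
\Lambda\ge(\mathrm{df}/n)^3,\qquad\Lambda_+\le\mu/2+3\,\mathrm{df}/n,\qquad\lambda_1\le\mu+2\,\mathrm{df}/n .
$$

*Proof.* The first claim follows from $\mathbb EK_0^3\ge(\operatorname{Tr}H^2)^{3/2}\ge\lambda_1^3$.

For the second, note that $|K_t-K_0|\le|\langle a,(I-e^{-tH})a'\rangle|$. The right side is at most $t\lambda_1$ and has second moment at most $\lambda_1(t\lambda_1)^2$. Hence $\|K_t-K_0\|_{L^3}\le\lambda_1^{1/3}\,t\lambda_1$. It follows that $\mathbb EK_t^3\ge\lambda_1\Lambda_0/8$ whenever $t\lambda_1\le\Lambda_0^{1/3}/2$. Integrating over this range gives the claim.

Now let the features be uniform on $n$ points. Keep only the pairs with equal indices and apply Jensen's inequality twice:
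$$
\Lambda\ge\frac1n\int_0^n\big(\operatorname{Tr}He^{-tH}\big)^3dt\ge\Big(\frac1n\sum_i(1-e^{-n\lambda_i})\Big)^3\ge(\mathrm{df}/n)^3 .
$$

By (3), pairs with distinct indices contribute at most $\mu/2$ to $\Lambda_+$. At time $t$, pairs with equal indices contribute at most $\frac1n\operatorname{Tr}He^{-tH}$, and also at most $\mathbb EK_t^2=\operatorname{Tr}H^2e^{-2tH}$. Integrate the first bound over $[0,n]$ and the second over $[n,\infty)$. The total is at most
$$
\frac1n\sum_i\Big(1-e^{-n\lambda_i}+\tfrac12n\lambda_ie^{-2n\lambda_i}\Big)\le\frac{3\,\mathrm{df}}n .
$$

Finally, Gershgorin's theorem for the Gram matrix gives $\lambda_1\le\mu+1/n$, while $\mathrm{df}/n\ge\frac12\min(\lambda_1,1/n)$. These imply the last claim. ∎

**Sufficiency.** By Lemma C.1, each of the three conditions in Theorem 5.1 forces $\lambda_1\to0$. In case (c) it also forces $\Lambda_+\to0$. For cases (a), (b) and (c), apply parts (a), (c) and (b) of Theorem 5.2, respectively. For fixed $\tau$ and $\theta$, the limit superior of the error is at most
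$$
C\eta\Big(\frac{\tau^2\eta}\theta+\frac1{\tau^2}\Big),
$$
multiplied by $e^{4t_0}$ in case (a). This bound is uniform over the class. Taking $\theta=\tau^4$ and letting $\tau\to\infty$ slowly along the sequence proves validity.

**Necessity.** The two least-squares problems of Theorem 5.3 belong to all three classes, and for them $\operatorname{dist}(x,y)=|x-y|_H$.

In case (a), take $k=\lceil1/(\eta\lambda_1)\rceil$, so that $k\eta\le2/\lambda_1$. Validity forces $\Lambda(1/\lambda_1)\to0$, and Lemma C.1 gives $\Lambda_0\to0$.

In cases (b) and (c), square the bound of Theorem 5.3 with $k=\lfloor t/\eta\rfloor$, average over $t\in[0,T]$, and let $T\to\infty$. Under any couplings, the values of $\operatorname{Err}$ for the two problems sum to at least $c_0\eta^6\Lambda^4$. Validity therefore forces $\Lambda\to0$. In case (c), Lemma C.1 then gives $\mathrm{df}/n\to0$. ∎
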